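# A Complexity Trichotomy for Robust Flows Under Consistent Flow Constraints on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust minimum cost flow problem under consistent flow constraints (RobMCF≡) asks for an integral flow in each of several demand scenarios. The flows must agree on a given set of arcs, and the largest of their costs is minimized. We classify the complexity of this problem on every minor-closed graph class, for every fixed number of at least eight scenarios.

The boundary consists of five explicit families of planar graphs. If the class misses a member of each family, then feasibility is decidable in polynomial time and the problem has a fully polynomial approximation scheme, for any fixed number of scenarios. Otherwise, feasibility is NP-complete. It is weakly so if the class misses some planar graph, and strongly so if not. We also characterize the classes on which the Integral Flow Theorem survives up to a bounded denominator.

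## 1 Introduction

In this paper, we determine the network structures on which the RobMCF≡ problem is tractable. Büsing, Koster and Schmitz (2022a) introduced the problem to model transport that has to be contracted before the demand is known. The contracted amounts are the flow values on so-called fixed arcs. All other flow values may be adapted to the scenario that occurs.

This coupling destroys the Integral Flow Theorem, and it makes even feasibility NP-complete. Büsing et al. therefore turn to series-parallel digraphs and propose bounded treewidth for further study. Two questions lie behind their work. Which networks admit efficient algorithms? How much of the integrality of ordinary flows is left?

Our main contribution is an answer to both questions for all minor-closed classes. Bounded treewidth turns out to characterize pseudo-polynomial solvability only. Polynomial-time feasibility and approximability are governed by five families: subdivided fans, diamond fans, crossed ladders, and two kinds of necklaces. A variant of this list characterizes the classes whose linear relaxations have vertices of bounded denominator. The two lists differ, so some classes are tractable although their denominators are unbounded. The central step is a decomposition theorem, from which we deduce that every fractional robust flow is polynomially close to an integral one whenever an integral one exists.

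Section 2 discusses related work. Section 3 contains the definitions, the main theorems and three basic tools. We prove the hardness results in Section 4 and the positive results in Section 5. Section 6 concludes the paper.

## 2 Related Work

Büsing et al. (2022a) show that feasibility is strongly NP-complete on acyclic digraphs with two scenarios. On series-parallel digraphs, they prove weak NP-hardness of the optimization problem and give a dynamic program that is pseudo-polynomial for a fixed number of scenarios. They also solve the case of a common single source and single sink on these digraphs in polynomial time. Büsing et al. (2022b) treat the uncapacitated version and find further polynomial series-parallel cases. To our knowledge, no classification beyond such special cases has been published.

Other ways of coupling flows have a longer history. Equal flow requirements within a single scenario go back to Sahni (1974). Truemper and Soun (1979) characterize unimodular multicommodity networks by forbidden subgraphs. Bodlaender et al. (2023) show that integer two-commodity flow with binary capacities is NP-complete at pathwidth 13.

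Our algorithms build on the proximity arguments of Cook et al. (1986) and Hochbaum and Shanthikumar (1990). Ekbatani et al. (2022) survey how circuits control proximity and denominators. What is new here is the bound on the circuits, and its use for the min-max objective.

Decompositions into fans and strips appear in the work of Ding (2017) on $K_{2,t}$-minor-free graphs. Closest to our decomposition are the results of Chudnovsky et al. (2026). They obtain decompositions of bounded height for graphs of treewidth two or three that exclude a series-parallel minor, and for graphs that exclude a fan. Like them, we follow a quantity that can decrease only a bounded number of times. We combine this idea with a pumping argument based on Courcelle (1990), and with an analysis of repeated linkages in the spirit of Oporowski et al. (1993).

## 3 Robust Flows on Minor-Closed Classes

### 3.1 Definition & Notation

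Graphs are finite, simple and undirected, and $n$ denotes the number of vertices. We write $[k]=\{1,\dots,k\}$. A *network based on* $G=(V,E)$ has a set $A=A^{\rm fix}\,\dot\cup\,A^{\rm free}$ of arcs, each of which joins the ends of an edge of $G$. Parallel and antiparallel arcs are allowed. We are given capacities and costs $u,c:A\to\mathbb Z_{\ge0}$, and balances $b^\lambda:V\to\mathbb Z$ for $k$ scenarios $\lambda\in[k]$. All numbers are encoded in binary.

**Definition 1 (RobMCF≡).** A *robust flow* is a tuple $(f^1,\dots,f^k)$ of integral flows with $0\le f^\lambda\le u$, such that $f^\lambda$ has net outflow $b^\lambda(v)$ at each vertex $v$ and all $f^\lambda$ agree on $A^{\rm fix}$. The RobMCF≡ problem asks for a robust flow minimizing $\max_\lambda c(f^\lambda)$.

We use one variable per fixed arc and $k$ variables per free arc. The robust flows are then the integral points of the polytope of *fractional robust flows*
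$$\mathcal R=\{x\in\mathbb R^N: Mx=b,\ 0\le x\le u\}.$$
Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb Z^k$, let $e_0$ be their sum, and let $\chi_v$ be the unit vector of vertex $v$. A fixed arc $(v,w)$ has the column $(\chi_v-\chi_w)\otimes e_0$. A free arc $(v,w)$ has the columns $(\chi_v-\chi_w)\otimes e_\lambda$ for $\lambda\in[k]$. A *circuit* of $M$ is a nonzero integral kernel vector with inclusion-minimal support and coprime entries.

**Definition 2.** For $t\ge3$, we define the following planar graphs.

- The *subdivided fan* $\mathrm{SF}_t$ has a path $p_1\dots p_t$, a vertex $z$, and vertices $w_i$, $i\in[t]$, adjacent to $p_i$ and $z$.
- The *diamond fan* $\mathrm{DF}_t$ has vertices $p_0,\dots,p_t$ adjacent to a vertex $z$, and vertices $a_i,a_i'$, $i\in[t]$, adjacent to $p_{i-1}$ and $p_i$.
- The *crossed ladder* $\mathrm{CL}_t$ has columns $\{p_i,q_i\}$, $i\in[t]$, and all four edges between consecutive columns.
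- The *bifan* $\mathrm{BF}_t$ has a path $v_1\dots v_t$ and two adjacent *poles* $s,s'$, both adjacent to every $v_i$.
- The *handled ladder* $\mathrm{HL}_t$ has paths $p_1\dots p_t$ and $q_1\dots q_t$, rungs $p_iq_i$, and two adjacent poles $s,s'$. Pole $s$ is adjacent to $p_1,q_1$, and pole $s'$ to $p_t,q_t$.
- The *necklaces* $\mathrm{BF}_t^\circ$ and $\mathrm{HL}_t^\circ$ arise from a cycle of length $t$. Each edge of the cycle is identified with the edge $ss'$ of its own copy of $\mathrm{BF}_t$ or $\mathrm{HL}_t$, respectively. These copies are called *beads*.

**Definition 3.** A minor-closed class is *tame* if, for some $t$, it contains none of
$$\mathrm{SF}_t,\quad \mathrm{DF}_t,\quad \mathrm{CL}_t,\quad \mathrm{BF}^\circ_t,\quad \mathrm{HL}^\circ_t.$$
It is *strictly tame* if, for some $t$, it contains none of $\mathrm{SF}_t,\mathrm{DF}_t,\mathrm{CL}_t,\mathrm{BF}_t,\mathrm{HL}_t$.

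In each family, every member is a minor of the next. Hence a class that is not tame contains one of the five families entirely. Outerplanar graphs are strictly tame, and so is every class that excludes a fan, such as a class of bounded treedepth. The minors of bifans are tame but not strictly tame. Series-parallel graphs are not tame.

**Theorem 1.** *Let $\mathcal C$ be a minor-closed class and let $k$ be fixed. Consider the RobMCF≡ problem on networks based on graphs in $\mathcal C$.*

1. *If $\mathcal C$ is tame, feasibility is decidable in polynomial time, and the problem has a fully polynomial approximation scheme (FPTAS).*
2. *If $\mathcal C$ is not tame but misses a planar graph, the problem is solvable in pseudo-polynomial time, and feasibility is NP-complete for $k\ge8$.*
3. *If $\mathcal C$ contains all planar graphs, feasibility is strongly NP-complete for $k\ge6$.*

In the last two cases, no approximation is possible in polynomial time unless P = NP. In the first case, the FPTAS cannot in general be made exact, because the reduction from Partition by Büsing et al. (2022a) uses networks based on paths.

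**Theorem 2.** *Let $\mathcal C$ be minor-closed and let $k\ge8$. The following are equivalent for networks with $k$ scenarios based on graphs in $\mathcal C$.*

1. *The class $\mathcal C$ is strictly tame.*
2. *There is an integer $\eta\ge1$ such that all vertices of all polytopes $\mathcal R$ are $1/\eta$-integral.*
3. *There is an integer $\eta\ge1$ such that every nonempty $\mathcal R$ contains a $1/\eta$-integral point.*

*The first statement implies the other two for every $k$.*

### 3.2 Structural Results

Every kernel vector of a matrix with $N$ columns is a sum of at most $N$ terms $\alpha_ig_i$, where $\alpha_i>0$, the $g_i$ are circuits, and no two terms have opposite signs in any coordinate (Rockafellar 1969). We call such a sum *conformal*. If $x,x'\in\mathcal R$ and $x'-x=\sum\alpha_ig_i$ is conformal, then $x+\sum\alpha_i'g_i\in\mathcal R$ whenever $0\le\alpha_i'\le\alpha_i$. This yields the proximity argument of Cook et al. (1986).

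**Lemma 1.** *Let all circuits of $M$ have entries of absolute value at most $\kappa$. Let $x,z\in\mathcal R$, with $z$ integral. Then some integral $z'\in\mathcal R$ satisfies $\|z'-x\|_\infty\le N\kappa$ and agrees with $x$ wherever $z$ does.*

*Proof.* Write $z-x=\sum\alpha_ig_i$ conformally and take $z'=z-\sum\lfloor\alpha_i\rfloor g_i$. ∎

The next lemma is the usual dynamic program on a tree decomposition.

**Lemma 2.** *Fix $k$ and $w$. Consider a network based on a graph of treewidth at most $w$, integral vectors $l\le l'$ with $\|l'-l\|_\infty\le R$, and weights $\omega^1,\dots,\omega^k\in\{0,\dots,W\}^N$. For every value of $(\omega^\lambda\cdot(x-l))_{\lambda\in[k]}$ attained by an integral $x$ with $Mx=b$ and $l\le x\le l'$, we can find one such $x$. The total time is polynomial in the input size, $R$ and $W$.*

*Proof.* Compute a rooted tree decomposition of width at most $w$ (Bodlaender 1996). Assign each arc to a bag containing its ends. For the variables assigned within a subtree, a state records the contribution of $x-l$ to the $k$ weights and to the balance equations of the top bag. There are at most $(NRW+1)^k(2NR+1)^{k(w+1)}$ states. We add one variable or child at a time, and check the equations of a vertex at its topmost bag. ∎

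A class that misses a planar minor has bounded treewidth (Robertson and Seymour 1986). Thus Lemma 2 gives the pseudo-polynomial algorithm of Theorem 1.

For the reductions, we eliminate the free arcs from the discussion.

**Definition 4.** A *balance system of order $r$* on $G$ consists of variables $y_i$ with integral bounds $l_i\le y_i\le l_i'$, an oriented edge of $G$ for each variable, and $r$ partitions of $V$ into connected sets. For $U\subseteq V$, let $y(U)$ be the sum of the variables leaving $U$ minus the sum of those entering $U$. A *solution* respects the bounds and satisfies $y(U)=0$ for every part $U$ of every partition.

Since $y(V)=0$, one equation in each partition is redundant. We therefore often list only some of the parts, and check that the *remainder* is connected.

**Lemma 3.** *Given a balance system of order $r$ on $G$ and $k\ge2r$, we can construct in polynomial time a network based on $G$ with $k$ scenarios and the following property. The values of its fractional (integral) robust flows on the fixed arcs are exactly the vectors $y-l$ for the real (integral) solutions $y$. Its numbers are polynomially bounded in the size and the bounds of the system.*

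*Proof.* Each variable becomes a fixed arc of capacity $l_i'-l_i$. Each edge receives two antiparallel free arcs of capacity $\Gamma=1+\sum_i(|l_i|+|l_i'|)$.

Take one of the partitions and number its parts. Orient every edge between different parts towards the higher number. Let $\mathrm{out}(U)$, $\mathrm{in}(U)$ and $\mathrm{un}(U)$ count the edges with exactly one end in $U$ that leave $U$, enter $U$, and are unoriented, respectively. Define a scenario by
$$b(v)=\Gamma\,(\mathrm{out}(\{v\})-\mathrm{in}(\{v\}))-l(\{v\}).$$
If the fixed arcs carry $y-l$, the free arcs must have net outflow $\Gamma(\mathrm{out}(U)-\mathrm{in}(U))-y(U)$ from each set $U$. By Gale's theorem (1957), this is possible if and only if
$$-y(U)\le\Gamma\,(2\,\mathrm{in}(U)+\mathrm{un}(U))\qquad\text{for all }U\subseteq V.$$
For integral $y$, it is then possible with an integral flow.

The inequality holds automatically unless $\mathrm{in}(U)=\mathrm{un}(U)=0$. In that case, $U$ is a union of parts, because the parts are connected. Hence every solution satisfies all of these inequalities.

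Conversely, the inequalities imply $y(U)\ge0$ for the union $U$ of the first $i$ parts, for every $i$. A second scenario with the reversed numbering gives $y(U)\le0$. Together they force $y$ to vanish on every part. We do this for all $r$ partitions and repeat a scenario if $k>2r$. ∎

## 4 Complexity for Classes That Are Not Tame

Feasibility clearly belongs to NP. The first three families can carry out binary arithmetic.

**Theorem 3.** *For $k\ge8$, feasibility is NP-complete on subdivided fans, on crossed ladders, and on diamond fans.*

*Proof.* Consider a Subset Sum instance with target $\sigma$ and $m$ items of at most $\nu$ bits. We create a row of $t=3m\nu+1$ *cells*, where cell $i$ holds variables $y_i,y_i'$. We go through the items, and through the $\nu$ bits of each item starting with the least significant one. A bit $\beta$ occupies the next three cells $i,i+1,i+2$ and contributes the equations
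$$y_{i+1}=y_i',\quad y_{i+2}=y_{i+1},\quad y_{i+2}'=y_{i+1},\quad y_{i+3}'=y_{i+2}+y_{i+2}',\quad y_{i+3}=y_i+\beta y_i'.$$
The fourth equation is omitted for the last bit of an item.

We require $y_1=0$ and $y_t=\sigma$, and $0\le y_i'\le1$ in the first cell of each item. All other variables lie in $[0,m2^\nu]$. Thus $y'$ starts at $0$ or $1$ for each item and doubles from bit to bit, while $y$ accumulates the chosen items. An integral solution exists exactly for a Yes-instance.

Each equation equates a sum of variables of a cell $i$ with a sum of variables of a cell $i'>i$, where $i'-i$ is odd. Every cell lies in at most four of the intervals $[i,i']$. Hence the equations split into four groups, each with pairwise disjoint intervals. We turn each group into a partition, with one part $U$ per equation.

*In $\mathrm{SF}_{2t}$*, place $(-1)^iy_i$ on $(w_{2i-1},z)$ and $(-1)^iy_i'$ on $(w_{2i},z)$. The part $U$ consists of $p_{2i-1},\dots,p_{2i'}$ and the tails of the variables in the equation. The remainder is connected through $z$.

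*In $\mathrm{CL}_{3t}$*, place $(-1)^iy_i$ on $(q_{3i-2},q_{3i-1})$ and $(-1)^iy_i'$ on $(q_{3i},q_{3i-1})$. The part $U$ takes one vertex from each of the columns $3i-2,\dots,3i'$. It takes the tails of the variables in the equation, and the $p$-vertex in all other columns. The remainder meets every column and is therefore connected.

*In $\mathrm{DF}_t$*, place $y_i$ on $(p_{i-1},a_i)$ and $y_i'$ on $(p_{i-1},a_i')$. The part $U$ contains $p_i,\dots,p_{i'-1}$ and all $a_j,a_j'$ with $i<j<i'$. It also contains the heads of the variables of cell $i$ that occur in the equation, and the heads of the variables of cell $i'$ that do not. Every remaining $a_j$ or $a_j'$ has a remaining neighbor, which is adjacent to $z$.

In each case, $U$ is connected and $y(U)=0$ is the required equation. Lemma 3 completes the proof. ∎

The necklaces are hard for a different reason. A single bead can enforce divisibility.

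**Lemma 4.** *Let $\nu\ge2$ and $t\ge2\nu+2$. On $\mathrm{BF}_t$ and on $\mathrm{HL}_t$, there are variables, two partitions into connected sets, and a vertex set $U$ with the following properties.*

- *In each partition, the poles lie in a common part.*
- *The set $U$ and its complement are connected, with $s\in U$ and $s'\notin U$.*
- *After fixing at most two variables to zero, the equations leave exactly one variable $x$ free. All others are multiples of $x$ by integers of absolute value at most $\nu$, and $y(U)=\nu x$.*

*Proof.* In $\mathrm{BF}_t$, place $x_i$ on $(v_{2i-1},v_{2i})$ for $i\in[\nu]$. The parts $\{v_{2i},v_{2i+1}\}$, $i<\nu$, force all $x_i$ to be equal. The second partition is trivial. Take $U=\{s,v_1,v_3,\dots,v_{2\nu-1}\}$.

In $\mathrm{HL}_t$, place $x_g$, $g\in[2\nu+1]$, on $(q_g,q_{g+1})$ for odd $g$ and on $(p_g,p_{g+1})$ for even $g$. Fix $x_1=x_2=0$. For $g\in[2\nu-2]$, define
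$$U_g=\{q_{g+1},q_{g+2},p_{g+2},p_{g+3}\}\ \ (g\text{ odd}),\qquad U_g=\{p_{g+1},p_{g+2},q_{g+2},q_{g+3}\}\ \ (g\text{ even}).$$
The sets with odd $g$ give one partition, and those with even $g$ give the other. Both remainders are connected through the edge $ss'$.

The equation of $U_g$ is $x_{g+2}+x_{g+3}=x_g+x_{g+1}$. With $x=x_3$, we obtain $x_{2i+1}=ix$ and $x_{2i+2}=-ix$. Take $U=\{s,q_1,\dots,q_{2\nu+1}\}$, so that $y(U)=x_{2\nu+1}=\nu x$. ∎

**Theorem 4.** *For $k\ge6$, feasibility is NP-complete on each of the two families of necklaces.*

*Proof.* We use the encoding of 3-Sat by residues due to Stockmeyer and Meyer (1973). Assign the first primes to the Boolean variables, and let $\Pi$ be their product. We seek an integer $\xi$ whose residue modulo each of these primes is $0$ or $1$. For each clause, $\xi$ must also avoid the one falsifying residue modulo the product of the three primes involved.

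Each condition has the form $\xi=\nu_hx_h+r_h$, where $\nu_h$ is polynomially bounded and $r_h$ is restricted to an interval within $[0,2\nu_h]$. We may assume $0\le\xi<\Pi$ and hence $|x_h|\le\Pi$.

Choose a polynomially bounded $t\ge2\max\nu_h+2$ that is at least the number of conditions. Repeat conditions until there is one per bead $B_h$. Orient the beads consistently around the cycle. On $B_h$, use the system of Lemma 4 for $\nu_h$, with set $U_h$ and sufficiently wide bounds. Place $r_h$ on the arc $(s,s')$ of $B_h$.

The partitions of the beads combine to two partitions of the necklace, in which all parts containing a pole are merged. A third partition has the connected parts $(V(B_h)\setminus U_h)\cup U_{h+1}$, with indices modulo $t$. Its equations state that all values $\nu_hx_h+r_h$ coincide. Now apply Lemma 3. ∎

**Theorem 5.** *For $k\ge6$, feasibility is strongly NP-complete on planar graphs.*

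*Proof.* Three-dimensional matching is NP-complete when the incidence graph of elements and triples is planar (Dyer and Frieze 1986). We describe the construction for a connected incidence graph. In general, we take the disjoint union over the components.

Add a vertex in each face, adjacent to all vertices of that face. For each triple, place a variable in $[0,1]$ on an arc from the triple to a face vertex. For each element, place a variable fixed to $1$ on an arc from a face vertex to the element. Each of the three element classes defines a partition, with one part for each element together with its triples. The equations state that every element is covered exactly once.

Consider the remainder of one partition. The faces around a triple are linked through its two elements of the other classes. Thus any two faces sharing an edge are linked, and the remainder is connected. Lemma 3 yields a network with polynomially bounded numbers. ∎

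These theorems prove the hardness statements of Theorem 1. The constructions also show that statement 3 of Theorem 2 implies statement 1.

**Corollary 1.** *If $\mathcal C$ is minor-closed but not strictly tame and $k\ge8$, there is no $\eta$ as in statement 3 of Theorem 2.*

*Proof.* In Theorem 3, take the single item $2^{\nu-1}$ and target $1$. Real solutions exist, and all of them have $y_1'=2^{1-\nu}$. On a bifan or a handled ladder, use Lemma 4. Add a variable fixed to $-1$ on $(s,s')$ and the partition $\{U,V\setminus U\}$. This forces $x=1/\nu$. Lemma 3 transfers these denominators to the fixed arcs. ∎

## 5 RobMCF≡ Problem on Tame Classes

We first decompose the graphs of a tame class. We then bound the circuits of $M$ along this decomposition, and finally derive the algorithms.

### 5.1 Decomposition into Strips and Chains

Let $G=(V,E)$ be 2-connected. We identify subgraphs with their edge sets. The *boundary* $\partial E'$ of $E'\subseteq E$ is the set of vertices incident with an edge in $E'$ and with an edge outside $E'$.

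**Definition 5.** A subgraph $H$ is a *$p$-strip* if its vertex set is partitioned into a set $Z$ of at most $p$ vertices and one or two nontrivial paths of $H$, called *rails*, such that the following holds.

- If there are two rails, then $Z=\emptyset$.
- Every vertex of $\partial H$ lies in $Z$ or is an end of a rail.
- The vertices can be ordered, first $Z$ and then along one rail after the other, so that no edges $v_1v_3,v_2v_4$ satisfy $v_1<v_2<v_3<v_4$ and $v_2\notin Z$.

A subgraph $H$ is a *chain* if its blocks can be listed as $B_1,\dots,B_m$ so that $\partial B_i=\{w_{i-1},w_i\}$ and $\partial H=\{w_0,w_m\}$, for distinct vertices $w_0,\dots,w_m$.

A single edge is a strip. By 2-connectivity, the ends $w_0,w_m$ of a chain are joined by a path outside the chain.

**Definition 6.** A subset of a $p$-strip has *$p$-depth* $0$. An edge set has $p$-depth at most $h+1$ if it has $p$-depth at most $h$ or is contained in one of the following:

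- a disjoint union of any number of sets of $p$-depth at most $h$, whose boundaries lie in a common set of at most $p$ vertices;
- a chain whose blocks have $p$-depth at most $h$.

**Theorem 6.** *For every $t$, there are $p$ and $h$ such that every 2-connected graph with no minor $\mathrm{SF}_t$, $\mathrm{DF}_t$ or $\mathrm{CL}_t$ has $p$-depth at most $h$. If $\mathrm{BF}_t$ is excluded as well, strips with $|Z|\le1$ suffice.*

We prepare the proof with some notation. Let $\mathcal G$ be the class defined by these three, or four, excluded minors. Its graphs have treewidth at most some $w$. Set $q=2w+4$ and $p=2q$.

Fix a 2-connected $G\in\mathcal G$ and two of its vertices $v^*,w^*$. A *piece* is a nonempty connected set $C\subseteq V\setminus\{v^*,w^*\}$ whose neighborhood $N(C)$ has at most $q$ vertices. Its *order* is $|N(C)|$, which is at least two. Let $G_C$ consist of the edges with an end in $C$. We regard the vertices of $N(C)$ as numbered.

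Two pieces $C,C'$ of order $j$ have the same *type* if the following two conditions hold.

- Both or neither of $G_C$ and $G_{C'}$ are 2-connected.
- For every graph with $j$ numbered vertices, gluing $G_C$ to it gives a member of $\mathcal G$ exactly when gluing $G_{C'}$ to it does.

A class with finitely many excluded minors is definable in monadic second-order logic. Hence the second condition has finitely many equivalence classes (Courcelle 1990), and the number of types is bounded in terms of $t$.

Let $C'\subseteq C$ be pieces of order $j$. A *linkage* from $C$ to $C'$ consists of $j$ disjoint $N(C)$–$N(C')$ paths, possibly trivial. We use it to transfer the numbering to $N(C')$. It lies in $G_C$ and avoids $C'$, and linkages can be concatenated. We call $C'$ a *twin* of $C$ if it has the type of $C$ under some linkage. In particular, $C$ is its own twin.

For a twin $C'$, let $K=G_C-C'$ and $Z=N(C)\cap N(C')$. A *strand* is a component of $K-Z$ together with its edges to $Z$. The strands partition the edges of $K$, and their boundaries lie in $N(C)\cup N(C')$. A *wire* is a strand with exactly one nontrivial linkage path and no edge to $Z$.

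**Lemma 5.** *Every strand contains a nontrivial linkage path. Every wire is a chain, and every other strand is a $p$-strip. If $\mathrm{BF}_t$ is excluded, each of these strips contains at most one vertex of $Z$.*

The reason is that $K$ can be repeated arbitrarily often without leaving $\mathcal G$. The proof is given in the Appendix.

*Proof of Theorem 6.* Let $d(C)$ be the $p$-depth of $G_C$. Let $m_j(C)$ be the largest depth of a piece of order less than $j$ contained in $C$, or $0$ if there is none. By downward induction on $j=q+1,\dots,2$, we find constants $c_j$ such that
$$d(C)\le m_j(C)+c_j\qquad\text{for all pieces }C.\tag{1}$$
This suffices, since $m_2=0$ and the components of $G-\{v^*,w^*\}$ are pieces of order two.

For $j=q+1$, take $c_j=0$. Now assume (1) for $j+1$. For a piece $C$ of order $j$, let $\rho(C)$ be the number of types of pieces to which $C$ has a linkage. If $C$ has a linkage to $D$ and $D$ contains no twin of $C$, then $\rho(D)<\rho(C)$. With $\gamma=c_{j+1}+3$, we prove by induction on $\rho(C)$ that
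$$d(C)\le m_j(C)+\gamma\rho(C)\qquad\text{for all pieces }C\text{ of order }j.\tag{2}$$
As $\rho$ is bounded, inserting (2) into (1) for $j+1$ gives (1) for $j$.

Set $\mu=m_j(C)+\gamma(\rho(C)-1)$. Choose an inclusion-minimal twin $C'$ of $C$. If possible, choose it so that no strand is a wire.

*Step 1: Every piece $D\subsetneq C'$ of order at most $j$ has $d(D)\le\mu$.* This is clear if the order is less than $j$. If $C'$ has a linkage to $D$, the minimality of $C'$ gives $\rho(D)<\rho(C)$, and induction applies.

Otherwise, Menger's theorem gives a set $Y$ of fewer than $j$ vertices meeting all $N(C')$–$N(D)$ paths. These paths avoid $D$, so we may assume $Y\cap D=\emptyset$. The component of $G-Y$ containing $D$ avoids $N(C')$. It is therefore a piece inside $C'$ of order less than $j$, and $d(D)\le m_j(C)$.

*Step 2: We have $d(C')\le\mu+c_{j+1}+1$.* Since the treewidth is at most $w$, there is a set $Y_0$ of at most $w+1$ vertices such that each component of $G-Y_0$ contains at most half of $N(C')$. Let $Y$ consist of $N(C')$, $Y_0\cap C'$ and one vertex of $C'$. Then $|Y|\le p$.

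Each component of $G[C'\setminus Y]$ has at most $q/2+w+2=q$ neighbors. So it is a piece properly contained in $C'$. By Step 1 and (1) for $j+1$, its depth is at most $\mu+c_{j+1}$. These pieces and the single edges within $Y$ make up $G_{C'}$.

*Step 3: Every wire has depth at most $\mu+2$.* Let $B$ be a block of a wire, and let $D$ be a component of $B-\partial B$. Then $D$ is a piece of order two inside $C$. It suffices to show $d(D)\le\mu$, which is clear for $j\ge3$.

Let $j=2$. As no piece has order less than two, the argument of Step 1 shows that $C$ has a linkage to $D$. So it suffices to show that $D$ contains no twin of $C$. Suppose that it does, and let $C''\subseteq D$ be a minimal twin. By the choice of $C'$, the twin $C''$ also has a wire.

For $j=2$, if one strand is a wire, then all strands are wires. Hence $G_C$ arises from $G_{C'}$, and likewise from $G_{C''}$, by attaching one or two wires at single vertices. In particular, $G_C$ is not 2-connected, and $B$ is one of its blocks. Every block of $G_C$ that shares an edge with $G_{C''}$ lies in $G_{C''}$. Since $G_{C''}\subseteq B$, it follows that $G_{C''}=B$, which is 2-connected. This contradicts the equality of types.

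Finally, $G_C$ is the union of $G_{C'}$ and the strands, and all their boundaries lie in $N(C)\cup N(C')$. Lemma 5 and Steps 2 and 3 give $d(C)\le\mu+\gamma$, which is (2). ∎

### 5.2 Bounds on the Circuits

In this section, $O(1)$ denotes a constant depending only on $k$, on the class, and on parameters that are declared fixed. The *size* $\|L\|$ of a lattice $L\subseteq\mathbb Z^d$ is the least integer $s\ge1$ such that $L$ is generated by vectors of maximum norm at most $s$. A sum of any number of lattices of size at most $s$ has size at most $s$.

**Lemma 6.** *Fix $d$ and $r$, and consider lattices in $\mathbb Z^d$ of size at most $s$.*

1. *A sublattice cut out of one of them by $r$ homogeneous equations with coefficients in $\{0,\pm1\}$ has size $(2s)^{O(1)}$. So has the intersection of $r$ of them.*
2. *Suppose that each of the lattices contains $\eta\xi$ for every integral $\xi$ in its linear span. Then the intersection of any number of them has size $\eta(2s)^{O(1)}$.*

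*Proof.* Consider one equation, and write a solution as a sum of short generators and their negatives. The equation takes values in $[-ds,ds]$ on these terms, with total zero. Set aside the terms of value zero. Order the others so that a positive value follows each nonpositive partial sum and a negative value follows each positive one.

All partial sums then lie in $(-ds,ds]$. By the pigeonhole principle, the terms split into groups of at most $2ds$ terms, each of total value zero. Thus the sublattice has size at most $2ds^2$. Now iterate. An intersection is obtained by imposing equations on a product lattice.

For the second part, let $U$ be the intersection of all spans. At most $d$ of the spans already intersect in $U$. The intersection $L^*$ of the corresponding lattices spans $U$ and has size $(2s)^{O(1)}$. Choose a basis of $U$ among the short generators of $L^*$ and multiply it by $\eta$. These vectors lie in every lattice. Reducing modulo them shows that the full intersection has size at most $d\eta\|L^*\|$. ∎

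The *edge vectors* of an edge $vw$ are $(\chi_v-\chi_w)\otimes e_\lambda$ for $0\le\lambda\le k$. Fix an arbitrary *selection* of edge vectors. All bounds below are independent of the selection.

For $E'\subseteq E$, let $S(E')$ be the lattice generated by the selected vectors of the edges in $E'$. Let $\Omega(E')$ be generated by all their edge vectors. Thus $\Omega(E')$ consists of the integral vectors $y=(y^1,\dots,y^k)$ for which each $y^\lambda$ sums to zero on each component of $(V,E')$. We study
$$L(E')=S(E')\cap\Omega(E\setminus E').$$
Its vectors are supported on $\partial E'$.

**Lemma 7.** *Let $G$ be 2-connected.*

1. *Let $E'$ be a disjoint union of sets $E_i$ whose boundaries lie in a set $Y$ of fixed cardinality. Then $\|L(E')\|\le(2\max_i\|L(E_i)\|)^{O(1)}$.*
2. *Let $E'$ be a chain with blocks $B_i$, and let $L_i=\{\xi\in\mathbb Z^k:(\chi_{w_{i-1}}-\chi_{w_i})\otimes\xi\in S(B_i)\}$. Then $\|L_i\|=\|L(B_i)\|$ and $\|L(E')\|=\|\bigcap_iL_i\|$.*
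3. *For every entry $g_j$ of a circuit of a network based on $G$, there are a selection and an edge $e$ with $|g_j|\le(2\|L(E\setminus\{e\})\|)^{O(1)}$.*

*Proof.* For the first part, we claim that
$$L(E')=\Big(\sum_iL(E_i)\Big)\cap\Omega(E\setminus E').$$
Indeed, write $y\in L(E')$ as $\sum y_i$ with $y_i\in S(E_i)$. Then $y_i=y-\sum_{i'\ne i}y_{i'}$ lies in $\Omega(E\setminus E_i)$. The reverse inclusion is clear. The sum is supported on $Y$, so Lemma 6 applies.

For the second part, write $y\in L(E')$ as $\sum y_i$ with $y_i\in S(B_i)$. Each $y_i$ is supported on $\partial B_i$, so $y_i=(\chi_{w_{i-1}}-\chi_{w_i})\otimes\xi_i$. As $y$ vanishes at $w_1,\dots,w_{m-1}$, all $\xi_i$ are equal. Conversely, every $\xi\in\bigcap L_i$ gives a vector of $L(E')$, because $w_0$ and $w_m$ are connected outside the chain. The same reasoning applies to a single block.

For the third part, let $g_j\neq0$ and let column $M_j$ belong to edge $e$. Select the other columns in the support of $g$. By the minimality of $g$, the vectors of $S(E)$ on the line through $M_j$ form the lattice generated by $g_jM_j$, which has size $|g_j|$. This lattice is cut out of
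$$S(E)\cap\Omega(\{e\})=S(\{e\})+L(E\setminus\{e\})$$
by at most $k$ equations with coefficients in $\{0,\pm1\}$. Apply Lemma 6. ∎

The next lemma treats depth zero. It is here that the handled ladder appears.

**Lemma 8.** *Fix $p$, $q$ and $t$. Let $E'$ be a subset of a $p$-strip $H$ with $|\partial E'|\le q$. Then $\|L(E')\|\le(2n)^{O(1)}$. If $|Z|\le1$ and $G$ has no $\mathrm{HL}_t$ minor, then $\|L(E')\|=O(1)$.*

*Proof.* Let $X$ consist of $Z$, the ends of the rails, and $\partial E'$. For $0\le\lambda\le k$, partition $V(H)$ into the components formed by those edges of $E'$ whose $\lambda$-th vector is selected. Call this partition $\mathcal P_\lambda$.

Put $y^0=0$. A vector $y$ supported on $X$ lies in $S(E')$ exactly when some $\beta\in\mathbb Z^{V(H)}$ satisfies
$$\beta(U)=y^\lambda(U)\qquad\text{for all }0\le\lambda\le k\text{ and }U\in\mathcal P_\lambda.\tag{3}$$
Here, $\beta(U)$ and $y^\lambda(U)$ denote coordinate sums, and $\beta\otimes e_0$ is the contribution of the selected vectors of index $0$. Membership in $\Omega(E\setminus E')$ adds $O(1)$ equations on $y$.

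Call a part *regular* if it avoids $Z$ or if $|Z|\le1$. Its *hull* is the smallest interval of the vertex order that contains it. Suppose that another part of the same partition meets the hull of a regular part $U$. Then it has a vertex strictly between the ends of some edge within $U$. Since none of its edges crosses that edge, it lies entirely between these ends.

So the hull of $U$ is the union of $U$ and of regular parts with smaller hulls. We may therefore replace every regular part in (3) by its hull. The hulls of one partition form a laminar family.

After deleting $O(1)$ rows and columns, the resulting system has an interval matrix, which is totally unimodular. All entries lie in $\{0,\pm1\}$. By Laplace expansion, all subdeterminants, and hence all circuit entries, are bounded by $(2n)^{O(1)}$. Conformal decomposition and rounding, as in Lemma 1, show that the lattice of integral solutions has size $(2n)^{O(1)}$. Projecting to $y$ proves the first claim.

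Now let $|Z|\le1$, so that all parts are regular. Call a hull $I$ of $\mathcal P_\lambda$ *active* if $y^\lambda(I)\ne0$ for some $y\in\Omega(E\setminus E')$ supported on $X$. The inactive equations read $\beta(I)=0$, and they merely identify prefix sums of $\beta$. Their solutions are generated by vectors whose prefix sums lie in $\{0,1\}$, and whose interval sums therefore lie in $\{0,\pm1\}$. If only $O(1)$ hulls are active, we apply Lemma 6 to the vector consisting of $y$ and the active sums $\beta(I)$. This gives $\|L(E')\|=O(1)$.

It remains to count the active hulls. Each of them meets $X$. Hulls of one partition with the same nonempty intersection with $X$ are nested. It thus suffices to exclude active hulls $I_1\supsetneq\dots\supsetneq I_{t+3}$ of one partition that have the same intersection with $X$.

In this situation, $J=I_1\setminus I_{t+3}$ consists of two nonempty intervals. They avoid $X$, so they are subpaths of rails. For $i\le t+2$, the part with hull $I_i$ lies in $I_i\setminus I_{i+1}$ and contains an edge of $E'$ between the two intervals. This gives $t+2$ disjoint nested edges. As $J$ is connected and avoids $\partial E'$, all edges of $G$ that meet $J$ belong to $E'$. Moreover, no edge of $H$ joins $I_{t+3}$ to $V(H)\setminus I_1$, since it would cross the nested edges.

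Because $I_1$ is active, some component of $(V,E\setminus E')$ meets both $X\cap I_1$ and $X\setminus I_1$. Take a shortest path $Q$ in $E\setminus E'$ from $I_{t+3}$ to $V(H)\setminus I_1$. It avoids $J$, so it has no inner vertex in $H$ and no edge of $H$. Hence both its ends lie in $\partial H$.

The interval $I_{t+3}$ has vertices of $J$ directly before and after it. It can therefore meet $\partial H$ only if there are two rails and it contains the transition from one rail to the other. Then the nested edges are rungs between the two rails, and $Q$ joins the two ends of this ladder. Contract the first and the last rung, together with the rail segments beyond them. This gives an $\mathrm{HL}_t$ minor, a contradiction. ∎

**Theorem 7.** *On a strictly tame class, the circuits of $M$ have entries of absolute value $O(1)$.*

*Proof.* The restriction of a circulation to a block is a circulation, so a circuit is supported on one block of $G$. On a single edge, its entries lie in $\{0,\pm1\}$. We may thus assume that $G$ is 2-connected.

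By Theorem 6 and Lemma 7(3), it suffices to show the following for all fixed $h$ and $q$: if $E'$ has depth at most $h$ and $|\partial E'|\le q$, then $\|L(E')\|=O(1)$. We use induction on $h$, simultaneously for all $q$. Lemma 8 gives the case $h=0$.

Suppose that $E'$ lies in a disjoint union of sets $E_i$ of smaller depth with boundaries in $Y$, where $|Y|\le p$. The sets $E'\cap E_i$ have their boundaries in $Y\cup\partial E'$. Induction and Lemma 7(1) apply.

Suppose that $E'$ lies in a chain. *Mark* the at most $2q$ blocks that contain a vertex of $\partial E'$. Split $E'$ into its intersections with the marked blocks and with the maximal runs of unmarked blocks. All their boundaries lie in a set of $O(1)$ vertices. By Lemma 7(1) and induction, only the runs remain to be considered.

A run is connected and avoids $\partial E'$, so it lies inside $E'$ or is disjoint from it. In the first case, Lemma 7(2) leads to an intersection of lattices $L_i\subseteq\mathbb Z^k$ of size $O(1)$. There are only finitely many such lattices, and hence only finitely many such intersections. ∎

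**Corollary 2.** *For every strictly tame class and every $k$, there is an integer $\eta\ge1$ with the following property. For every graph in the class and every selection, $\eta y\in S(E)$ holds for all integral $y$ in the span of $S(E)$.*

*Proof.* Apply Theorem 7 to the networks with one fixed and one free arc on each edge. Let $\eta$ be the factorial of the resulting bound. Choose a basis among the selected vectors and extend it to a basis of all edge vectors.

By considering fundamental circuits, we see that every edge vector has $1/\eta$-integral coordinates in this basis. The same holds for $y$, since $y\in\Omega(E)$. The coordinates of $y$ on the added basis vectors vanish. ∎

*Proof of Theorem 2.* At a vertex $x$ of $\mathcal R$, the columns with $0<x_j<u_j$ are linearly independent, and their combination with coefficients $x_j$ is an integral vector. Select these columns. Corollary 2 shows that $\eta x$ is integral. Statement 2 trivially implies statement 3, and Corollary 1 closes the cycle. ∎

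In a tame class, the lattices along a chain may have polynomial size. Their intersection could then be superpolynomial, as in Theorem 4. Excluding the necklaces prevents this, by the following lemma, whose proof is in the Appendix.

**Lemma 9.** *Let $T=8t+8$, and let $a\ne a'$ be vertices of a 2-connected graph $B$. If $B$ has a minor $\mathrm{BF}_T$ or $\mathrm{HL}_T$, then it has a minor $\mathrm{BF}_t$ or $\mathrm{HL}_t$, respectively, in which $a$ and $a'$ lie in the branch sets of different poles.*

**Theorem 8.** *On a tame class, the circuits of $M$ have entries of absolute value at most $(2n)^{O(1)}$.*

*Proof.* We repeat the proof of Theorem 7 with the bound $(2n)^{O(1)}$, using the first statements of Theorem 6 and Lemma 8. Only the step for chains changes.

Call a block of the chain *heavy* if it has a minor $\mathrm{BF}_T$ or $\mathrm{HL}_T$. Suppose that $t$ blocks are heavy of the same kind. Apply Lemma 9 to each of them, with its two boundary vertices. Contracting the other blocks and a path outside the chain yields a necklace $\mathrm{BF}^\circ_t$ or $\mathrm{HL}^\circ_t$. So fewer than $2t$ blocks are heavy, and we mark them as well.

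The unmarked blocks belong to one fixed strictly tame class. By Corollary 2, each of their lattices $L_i$ contains $\eta\xi$ for every integral $\xi$ in its span, where $\eta=O(1)$. By induction, these lattices have size $(2n)^{O(1)}$. By Lemma 6(2), so does their intersection over any run. ∎

### 5.3 Feasibility and Approximation

The algorithms do not compute the decomposition of Section 5.1. They use only the polynomial bound $\kappa$ of Theorem 8 and bounded treewidth. For the min-max objective, we add a small quadratic term, which makes the cost of a minimizer stable under changes of the scenario weights.

**Theorem 9.** *On a tame class and for fixed $k$, feasibility is decidable in polynomial time, and the RobMCF≡ problem has an FPTAS.*

*Proof.* For feasibility, find a point $x\in\mathcal R$ by linear programming. By Lemma 1, it suffices to search within distance $N\kappa$ of $x$, which Lemma 2 does in polynomial time. Applied to the arcs of cost zero, this also decides whether the optimal value $\mathrm{OPT}$ is zero.

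Now assume $\mathrm{OPT}\ge1$, and let $0<\varepsilon<1$. By trying all relevant powers of two, we may assume that we know $B$ with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. For $c_j>0$, reduce $u_j$ to at most $\lfloor B/c_j\rfloor$. Set $\gamma_j=c_j/B$ if $u_j\ge1$, and $\gamma_j=0$ otherwise. Then $\gamma_j\le1$, and $\gamma_jx_j\le1$ on $\mathcal R$. Let $\gamma^\lambda(x)$ be the scaled cost of scenario $\lambda$, and put
$$\delta=\frac\varepsilon N,\qquad\theta=\frac{2\varepsilon^2}{N^2},\qquad\tau=\frac{\varepsilon}{N^2\kappa},\qquad R=N\kappa\Big(1+\frac1\tau\Big).$$
For $\mu$ in the probability simplex of $\mathbb R^k$, define
$$\varphi_\mu(x)=\sum_\lambda\mu_\lambda\gamma^\lambda(x)+\delta\sum_j(\gamma_jx_j)^2.$$

*The algorithm.* Take a grid of polynomial size that comes within $\ell_1$-distance $\theta$ of every point of the simplex. For each grid point $\mu$, proceed as follows.

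1. Compute a minimizer $x$ of $\varphi_\mu$ on $\mathcal R$. Convex quadratic programs are solvable in polynomial time (Kozlov et al. 1979).
2. Round each $\gamma_j$ down to a multiple of $\varepsilon/(2NR)$.
3. Apply Lemma 2 to the integral points of $\mathcal R$ within distance $R$ of $x$, using these multiples as weights.

Return the cheapest robust flow found. The running time is polynomial in the input size and $1/\varepsilon$.

*The analysis.* Let $z$ be an optimal robust flow. Define $J=\{j:\gamma_j>\tau\}$, and let $\mathcal Q$ be the set of points of $\mathcal R$ that agree with $z$ on $J$. By the minimax theorem, $\varphi$ has a saddle point $(y^*,\mu^*)$ on the product of $\mathcal Q$ and the simplex. Comparing with $z$ gives
$$\max_\lambda\gamma^\lambda(y^*)\le\mathrm{OPT}/B+\delta N=\mathrm{OPT}/B+\varepsilon.$$

Let $\mu$ be a grid point within distance $\theta$ of $\mu^*$. Let $y$ be any minimizer of $\varphi_\mu$ on $\mathcal Q$, and put $\Delta_j=\gamma_j(y_j-y^*_j)$. The optimality of $y$ and $y^*$ implies
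$$\varphi_\mu(y^*)\ge\varphi_\mu(y)+\delta\|\Delta\|_2^2,\qquad\varphi_{\mu^*}(y)\ge\varphi_{\mu^*}(y^*)+\delta\|\Delta\|_2^2.$$
Adding these inequalities yields $2\delta\|\Delta\|_2^2\le\theta\|\Delta\|_1$. Therefore $\|\Delta\|_1\le N\theta/(2\delta)=\varepsilon$, and all scaled scenario costs of $y$ are at most $\mathrm{OPT}/B+2\varepsilon$.

We next show that $y$ can be chosen close to the point $x$ computed for $\mu$. Decompose $y-x$ conformally, and let $d$ be the sum of the terms that vanish on $J$. Then $x+d\in\mathcal R$ and $y-d\in\mathcal Q$. As $\varphi_\mu$ is separable and convex,
$$\varphi_\mu(x+d)+\varphi_\mu(y-d)\le\varphi_\mu(x)+\varphi_\mu(y).$$
Since $x$ is a minimizer on $\mathcal R$, the point $y-d$ is also a minimizer on $\mathcal Q$. So we may assume $d=0$. Every remaining term $\alpha_ig_i$ is nonzero in some coordinate $j\in J$, whence $\alpha_i\le u_j\le1/\tau$. Thus $\|y-x\|_\infty\le N\kappa/\tau$.

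By Lemma 1, there is an integral $z'\in\mathcal R$ within distance $N\kappa$ of $y$ that agrees with $y$ on $J$. Its scaled scenario costs exceed those of $y$ by at most $N\cdot\tau\cdot N\kappa=\varepsilon$, and it lies within distance $R$ of $x$. The dynamic program finds a robust flow with the same rounded weights as $z'$. The rounding adds at most $\varepsilon$ to each scaled scenario cost. The output therefore costs at most $\mathrm{OPT}+4\varepsilon B\le(1+8\varepsilon)\,\mathrm{OPT}$. ∎

Theorem 9, Lemma 2 and Theorems 3–5 together prove Theorem 1.

## 6 Conclusion

For every fixed number of at least eight scenarios, we classified the RobMCF≡ problem on all minor-closed classes. Unless P = NP, feasibility is polynomial and an FPTAS exists exactly on the tame classes, and pseudo-polynomial algorithms exist exactly on the classes of bounded treewidth. The Integral Flow Theorem holds up to a bounded denominator exactly on the strictly tame classes.

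The positive results hold for every fixed number of scenarios. We do not determine the exact boundary for two to seven scenarios, where further classes may be tractable. The classification also remains open when the number of scenarios is part of the input, or when all scenarios share a single source and a single sink.

## Appendix

*Proof of Lemma 5.* Form $K^m$ from $m$ copies of $K$ by identifying $N(C')$ in each copy with $N(C)$ in the next, according to the numbering. Let $G_m$ be $K^m$ with $G_{C'}$ glued to its end. Then $G_1=G_C\in\mathcal G$, and $G_{m+1}$ is $K^m$ with $G_C$ glued to its end. As $C$ and $C'$ have the same type, induction gives $G_m\in\mathcal G$. Hence $K^m\in\mathcal G$ for all $m$.

We consider only linkages that join equally numbered vertices, and we call their nontrivial paths rails. The trivial paths are the vertices of $Z$. In $K^m$, the copies of a linkage path $P$ concatenate to a path $P^*$. Nonconsecutive copies of $K$ meet only in $Z$.

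Every component of $K-Z$ contains a rail. This is clear if it meets $N(C)$. Otherwise, it lies in the connected set $C$, and a path within $C$ towards $C'$ shows that it meets $N(C')\setminus Z$.

**(A)** *For no linkage is there a path in $K$ from a rail $P$ to another linkage path $P'$ that has at least one inner vertex and whose inner vertices all avoid $P\cup P'\cup Z$.*

Otherwise, take this path in every second copy of $K$ and contract $P'^*$ to a vertex. This gives an $\mathrm{SF}_t$ minor.

Suppose that a component of $K-Z$ contains at least two rails. Partition it into connected sets, one around each rail. If it has a third rail or a neighbor in $Z$, then one of these sets is adjacent to another one, and also to a third one or to a vertex of $Z$. A path through the first set violates (A). So every strand has either one rail, or two rails and no edge to $Z$.

The boundary of a strand consists of ends of its rails and vertices of $Z$. A wire is therefore a connected graph whose boundary consists of the two ends of its rail. As $G$ is 2-connected, a wire is a chain.

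Now let $H$ be a strand that is not a wire. Each of its rails is joined to another linkage path by a path that is internally disjoint from the linkage. By (A), this path is a single edge. We call such edges *rungs*.

**(B)** *No two vertices $a,a'$ of a rail $P$ of $H$ are joined by two internally disjoint paths that both have an inner vertex, avoid the other linkage paths, and meet $P$ only in $P[a,a']$.*

Otherwise, take the two paths in the even copies of $K$. In the odd copies, take a fixed rung from $P$ to a linkage path $P'$. Contract $P'^*$ and the segments of $P^*$ outside the even copies of $P[a,a']$. This gives a $\mathrm{DF}_t$ minor.

Choose the linkage with as many vertices as possible. Suppose that $H$ has vertices outside the linkage, and let $U$ be a component formed by them. It has a neighbor on some rail $P$, and by (A) it has no neighbor on any other linkage path. All its neighbors in $G$ lie in $K$. By 2-connectivity, it has two neighbors $a,a'$ on $P$. By the maximality of the linkage, $P[a,a']$ has an inner vertex. This contradicts (B). Thus $V(H)$ consists of rails and vertices of $Z$.

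Order these vertices by listing $Z$, then the first rail from $N(C)$ to $N(C')$, and then the second rail, if any, in the opposite direction. Suppose that $v_1v_3$ and $v_2v_4$ are edges with $v_1<v_2<v_3<v_4$ and $v_2\notin Z$. There are three cases.

1. All four vertices lie on one rail $P$. Then the paths $P[v_1,v_2]+v_2v_4$ and $v_1v_3+P[v_3,v_4]$ violate (B).
2. Exactly three of them lie on one rail. Then one edge is a chord of this rail, and the other is a rung that ends strictly between the ends of the chord. Reroute the rail along the chord. The rung and part of the old rail violate (A) for the new linkage.
3. Two of them lie on each rail. Then the two edges are crossing rungs. In $K^m$, contract the rail segments between the crossings of consecutive copies. This gives a $\mathrm{CL}_t$ minor.

Hence $H$ is a $p$-strip. Finally, if two vertices of $Z$ have neighbors on its rail $P$, then these vertices and $P^*$ give a $\mathrm{BF}_t$ minor in $K^m$ for large $m$. ∎

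*Proof of Lemma 9.* First, let $B$ have a $\mathrm{BF}_T$ minor. Choose branch sets that partition $V(B)$. We call them *pole sets* and *path sets*. We show that $a$ and $a'$ can be connected to different poles at the expense of at most three path sets.

This is immediate if they lie in different branch sets. Otherwise, they lie in a common branch set $U$. By 2-connectivity, there are two disjoint paths from $\{a,a'\}$ to $V(B)\setminus U$. So $U$ splits into two connected sets, one containing $a$ and one containing $a'$, each with a neighbor outside $U$.

If $U$ is a path set, it has at least two neighboring branch sets. Hence its two halves are adjacent to distinct branch sets, and through these they reach different poles. If $U$ is a pole set, one half is adjacent to at least $T/2$ path sets and becomes the new pole set. The other half reaches the other pole through at most one path set.

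In all cases, the remaining path sets form at most four subpaths. At least $T/2-3=4t+1$ of them are adjacent to both poles, so one subpath contains $t+1$ such sets. Contract this subpath to $t+1$ vertices adjacent to both poles, and contract an end vertex into a pole. This gives the required $\mathrm{BF}_t$ minor.

Second, let $B$ have an $\mathrm{HL}_T$ minor. As $\mathrm{HL}_T$ has maximum degree three, $B$ contains a subdivision of it. By contracting two disjoint paths, we may assume that $a$ and $a'$ are distinct vertices of this subdivision.

Since $T\ge3(t+2)$, some stretch of $t+2$ consecutive rungs, together with the rail segments between them, avoids $a$ and $a'$. Contract the first and last rung of this stretch to vertices $s$ and $s'$. Let $H$ be what remains of the subdivision after deleting the interior of the stretch. Then $H$ is connected, and $H+ss'$ is 2-connected.

Hence $H$ contains two disjoint paths from $\{a,a'\}$ to $\{s,s'\}$. Extend them to a partition of $H$ into two connected sets. These sets are adjacent, and they serve as the poles of the required $\mathrm{HL}_t$ minor. ∎
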